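# On the Expressive Efficiency of Pairwise and Higher-Order Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers exchange information through attention, which assigns a weight to every *pair* of tokens. Recent architectures instead weight triples or longer tuples (*higher-order* attention). These are known to be more powerful than one standard layer, but it has remained open whether depth closes the gap. We settle this question for exact computation on real inputs. A fixed higher-order mechanism can be computed by a transformer of constant depth and width if its interaction pattern is a forest. For every other pattern, including 2-simplicial and Strassen attention, the depth or width must grow polynomially with the number of tokens $n$. For tensor attention of order $k$ we determine the full trade-off: with width $m$ and $H$ heads, the optimal depth is $\Theta(1+n^{k-1}/(m^k+Hn))$. The lower bounds are unconditional. They allow bidirectional attention, infinite precision and arbitrary piecewise smooth feed-forward maps.

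## 1 Introduction

Self-attention (Vaswani et al. 2017) models interactions between two tokens at a time. Several alternatives score larger tuples directly, including *2-simplicial* or *tensor* attention (Clift et al. 2020; Sanford, Hsu, and Telgarsky 2023) and *Strassen* attention (Kozachinskiy et al. 2025). The *poly-attention* framework (Chakrabarti, Pitassi, and Alman 2026) unifies them by describing each mechanism with a hypergraph. These layers are expensive to evaluate, so it matters whether a stack of ordinary layers can do the same job.

Sanford, Hsu, and Telgarsky (2023) showed that third-order attention solves a triple detection task, Match3, which no small standard layer can solve. They conjectured that adding layers does not help. Lower bounds against deep transformers have, however, been hard to obtain. The known approaches assume an unproved conjecture (Sanford, Hsu, and Telgarsky 2024), or use causal masking and bounded precision (Chen, Peng, and Wu 2024).

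In this work, we ask whether a deep transformer can compute the higher-order layer itself, as a function of real token embeddings. We answer this for every poly-attention pattern. The main tool is algebraic independence. The weights of a higher-order layer satisfy only a few polynomial relations, while the derivatives of a small transformer satisfy many, however powerful its feed-forward maps are.

We prove the following results:

- Tensor attention of order $k$ has optimal depth $\Theta(1+n^{k-1}/(m^k+Hn))$. The same bound governs approximation to arbitrary accuracy by a fixed architecture (Section 3).
- Every pattern with an induced cycle requires polynomial depth or width. This includes Strassen attention, which uses only $O(n^2)$ exponentials (Section 4).
- Forests, and no other patterns, can be computed with constant depth and width (Section 4).

These results concern real inputs. They do not prove the Match3 conjecture, which concerns a finite domain and bounded precision.

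## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\odot$ for the entrywise product. *Smooth* means $C^\infty$. Constants in asymptotic notation depend only on the pattern $G$ and the dimension $d$ below.

**Definition 1 (Poly-attention).** A *pattern* is a hypergraph $G$ on $[t]$ whose edges have size at least two. Each token $p\in[n]$ holds vectors $x_p=(u^1_p,\dots,u^t_p,v^2_p,\dots,v^t_p)$ in $\mathbb R^d$. For $\tau\in[n]^t$ and $i\in[n]$, let

$$
w_\tau=\exp\Big(\sum_{e\in G}\sum_{r=1}^d\prod_{a\in e}u^a_{\tau_a,r}\Big),\qquad
\mathrm{Att}_G(x)_i=\frac{\sum_{\tau:\tau_1=i}w_\tau\; v^2_{\tau_2}\odot\cdots\odot v^t_{\tau_t}}{\sum_{\tau:\tau_1=i}w_\tau}.
$$

Standard attention is the single edge $\{1,2\}$. Tensor attention of order $k$ is the single edge $[k]$, and Strassen attention is the triangle. A *forest* is a pattern whose edges all have size two and form no cycle.

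We allow the transformer a very general class of feed-forward maps.

**Definition 2 (Piecewise Smooth Map).** A map $\varphi:\mathbb R^a\to\mathbb R^b$ is *piecewise smooth* if $\mathbb R^a$ is a countable union of closed sets, on each of which $\varphi$ agrees with a smooth map defined on an open neighborhood of that set.

This class is closed under composition. It contains ReLU and GELU networks of any size, layer normalization and rounding.

**Definition 3 (Transformer).** A transformer of depth $L$, width $m$ and $H\le m$ heads keeps a state $y_p\in\mathbb R^m$ at each token, initially $x_p$ padded with zeros. Layer $\ell$ computes

$$(\mathbf q_p,\mathbf k_p,\mathbf z_p)=\varphi_{\ell,p}(y_p)\in(\mathbb R^m)^3$$

and splits the $m$ coordinates into $H$ blocks. On block $h$ it computes

$$
\alpha_{pp'}=M_{pp'}\exp\langle \mathbf q^h_p,\mathbf k^h_{p'}\rangle,\qquad
Z_p=\sum_{p'}\alpha_{pp'},\qquad
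\mathbf o^h_p=\frac1{Z_p}\sum_{p'}\alpha_{pp'}\mathbf z^h_{p'} .
$$

It then sets $y_p\leftarrow\psi_{\ell,p}(y_p,\mathbf o_p)$. The *token maps* $\varphi_{\ell,p},\psi_{\ell,p}$ are arbitrary piecewise smooth maps. Each head of each layer has its own fixed non-negative *mask* $M$ with no zero row. The transformer *computes* $\mathrm{Att}_G$ if the first $d$ coordinates of its final states equal $\mathrm{Att}_G(x)$ whenever all input coordinates lie in $[-1,1]$.

We call $\alpha$ the *attention matrix* of the head. The definition covers causal and sparse attention, positional encodings and biases, and residual connections. Everything may depend on $n$.

On any finite set of inputs, one layer of constant width computes every function. It assigns numbers with distinct subset sums to the pairs $(p,x_p)$, averages them, and decodes. Lower bounds in this model therefore cannot come from counting bits.

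## 3 Expressive Efficiency of Pairwise and Tensor Attention

We first consider patterns with a large edge.

**Theorem 1.** *Let $G$ have an edge $e$ of size $k$, and let $\kappa=|e\setminus\{1\}|$. Every transformer computing $\mathrm{Att}_G$ satisfies*

$$L\,(n\,m^{\kappa+1}+Hn^2)=\Omega(n^k).$$

*Proof.* (Sketch) Differentiating the output $\kappa$ times with respect to the values isolates $n^k$ weights, up to $n$ normalizers. We show that (i) at a generic input these weights are algebraically independent over $\mathbb Q$; and (ii) the same derivatives of a transformer are polynomials over $\mathbb Q$ in its $LHn^2$ attention weights and $O(Lnm^{\kappa+1})$ further numbers. Comparing transcendence degrees gives the bound. Full proofs of all results are in Appendix A. ∎

Polynomial relations survive limits, so the obstruction also applies to approximation.

**Corollary 1 (Approximation).** *In the setting of Theorem 1, there is a constant $\gamma>0$ with the following property. Fix an architecture with $L(nm^{\kappa+1}+Hn^2)<\gamma n^k$, whose token maps are networks of any fixed size built from arithmetic, $\exp$, square roots and $\max$. Then the infimum, over all weights and masks, of its uniform error on $\mathrm{Att}_G$ is positive.*

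The two terms in Theorem 1 correspond to two ways of sharing out the work. A head can evaluate $n^2$ weights, and a token that stores $m$ inputs can evaluate $m^k$. Both rates can be achieved.

**Theorem 2 (Optimal Trade-off).** *Fix $k\ge2$ and $d$, and let $m/H$ be at least a sufficiently large constant. The least depth of a transformer with width $m$ and $H$ heads that computes tensor attention of order $k$ is*

$$\Theta\Big(1+\frac{n^{k-1}}{m^k+Hn}\Big).$$

For example, one 2-simplicial head is worth $\Theta(n)$ standard layers of constant width. At constant depth, the required width is $\Theta(n^{2/3})$.

## 4 Towards a Classification of Attention Patterns

It remains to treat patterns that are ordinary graphs. Their weights are products of $O(n^2)$ exponentials, so Theorem 1 gives no obstruction. The answer depends on whether the graph has a cycle.

### 4.1 Forests

On a forest, the sum over $\tau$ can be evaluated by message passing, with one attention head for each message.

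**Proposition 1 (Simulation of Forests).** *If $G$ is a forest, then $\mathrm{Att}_G$ is computed by a transformer of constant depth and width, with one head and all-ones masks.*

### 4.2 Cycles: Attention Weights as Free Variables

A transformer applies each attention matrix to only a few vectors. Summing over a cycle, in contrast, involves the diagonal of a product of full matrices. The difficulty is that these matrices are not free inputs. They are determined by $O(n)$ numbers, which the transformer can process in other ways. A theorem of Ax (1971) lets us treat their entries as almost free.

**Theorem 3.** *Suppose that a set $V$ of vertices induces a cycle in $G$. Let $\kappa=1$ if $1\in V$, and $\kappa=2$ otherwise. Every transformer computing $\mathrm{Att}_G$ satisfies*

$$L^3H\,m^{2\kappa+2}=\Omega(n).$$

*In particular, Strassen attention requires $L^3Hm^4=\Omega(n)$.*

*Proof.* (Sketch) We freeze the queries, keys, values and derivatives of the token maps. We then (i) use Ax's theorem to show that the exponentials can still vary, subject to their multiplicative relations and few other equations; (ii) expand to fourth order in this variation, obtaining a short decomposition of a form $\sum_{i,j,l}\lambda_{ij}U_{ij}A_{ij}B_{jl}C_{li}$; and (iii) rule out such a decomposition by a rank argument. ∎

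Together, these results classify all patterns.

**Corollary 2 (Dichotomy).** *If $G$ is a forest, then $\mathrm{Att}_G$ can be computed with $Lm=O(1)$. Otherwise it requires $Lm=\Omega(n^{1/7})$.*

## 5 Related Work

The closest results separate higher-order attention from one standard layer. Sanford, Hsu, and Telgarsky (2023) use communication complexity at bounded precision. Kozachinskiy et al. (2025) use a VC dimension argument, which allows infinite precision but bounds the size of the feed-forward network. Chen, Peng, and Wu (2024) prove unconditional bounds for multi-layer decoders on a composition task. Our bounds need no restriction on precision, feed-forward size or masking. In exchange, they concern real-valued outputs.

A second line of work studies running time. Alman and Song (2024) prove conditional hardness of tensor attention. Chakrabarti, Pitassi, and Alman (2026) show that tree patterns can be evaluated in quadratic time, and give conditional lower bounds for the other patterns. Proposition 1 implements their message passing inside a transformer, and Corollary 2 shows that the same boundary holds unconditionally for exact expressivity. Note that Strassen attention reduces to matrix multiplication. Separating it from transformers by arithmetic cost alone would therefore require proving that the matrix multiplication exponent exceeds two.

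Our proofs use several classical ideas. Transcendence degree is a standard tool in algebraic complexity (Bürgisser, Clausen, and Shokrollahi 1997), and Shamos and Yuval (1976) showed that the mean distance between $n$ points needs quadratically many square roots. Abelson (1980) used derivatives to bound communication by smooth messages. The independence of square roots of primes, which we use to exhibit one generic input, also underlies lower bounds for square root rank (Fawzi et al. 2015) and squared circuits (Wang and Van den Broeck 2025). Lemma 5 is a backward induction in the manner of Baur and Strassen (1983). The split forms in Lemma 4 are those of partition rank one (Naslund 2020).

## 6 Conclusion

We have determined which higher-order attention layers small transformers can compute exactly: those whose pattern is a forest. For tensor attention we have also found the optimal trade-off between depth, width and heads. We do not expect the exponents in Theorem 3 to be optimal, and Corollary 1 gives no explicit bound on the error. Improving either is a natural next step, as is extending Corollary 1 to cycles.

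## References

Abelson, H. 1980. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2).

Alman, J.; and Song, Z. 2024. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. In *ICLR*.

Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics*, 93(2).

Baker, A. 1975. *Transcendental Number Theory*. Cambridge University Press.

Baur, W.; and Strassen, V. 1983. The complexity of partial derivatives. *Theoretical Computer Science*, 22(3).

Besicovitch, A. S. 1940. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, 15.

Bürgisser, P.; Clausen, M.; and Shokrollahi, M. A. 1997. *Algebraic Complexity Theory*. Springer.

Chakrabarti, S.; Pitassi, T.; and Alman, J. 2026. Poly-attention: a general scheme for higher-order self-attention. In *ICLR*.

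Chen, L.; Peng, B.; and Wu, H. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

Clift, J.; Doryn, D.; Murfet, D.; and Wallbridge, J. 2020. Logic and the 2-simplicial Transformer. In *ICLR*.

Fawzi, H.; Gouveia, J.; Parrilo, P. A.; Robinson, R. Z.; and Thomas, R. R. 2015. Positive semidefinite rank. *Mathematical Programming*, 153.

Flanders, H. 1962. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.

Kozachinskiy, A.; et al. 2025. Strassen attention, split VC dimension and compositionality in transformers. In *NeurIPS*.

Matsumura, H. 1986. *Commutative Ring Theory*. Cambridge University Press.

Naslund, E. 2020. The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. *Journal of Combinatorial Theory, Series A*, 174.

Sanford, C.; Hsu, D.; and Telgarsky, M. 2023. Representational strengths and limitations of transformers. In *NeurIPS*.

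Sanford, C.; Hsu, D.; and Telgarsky, M. 2024. Transformers, parallel computation, and logarithmic depth. In *ICML*.

Shamos, M. I.; and Yuval, G. 1976. Lower bounds from complex function theory. In *FOCS*.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Vaswani, A.; et al. 2017. Attention is all you need. In *NeurIPS*.

Wang, B.; and Van den Broeck, G. 2025. On the relationship between monotone and squared probabilistic circuits. In *AAAI*.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9(4).

## A Proofs

### A.1 Derivatives of a Transformer

To *restrict to* a vertex set $V$, we set all but the first coordinate of every input vector to zero, and put $u^a_p=0$ and $v^a_p=1$ for $a\notin V$. Edges not contained in $V$ then contribute nothing. Each summed index outside $V$ multiplies numerator and denominator by $n$, and so cancels. Below, $x$ ranges over the open cube in the coordinates that have not been fixed, and $f_i(x)$ is the first coordinate of $\mathrm{Att}_G(x)_i$.

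Call $x$ *regular* if, on a neighborhood of $x$, each token map can be replaced by a smooth map defined near its argument without changing any intermediate value.

**Lemma 1.** *The regular points form a dense open set.*

*Proof.* Openness is clear. Start with any open ball and process the token maps in order. Inductively, the argument of the current map is a smooth function of $x$ on the ball. The preimages of the closed sets in Definition 2 are relatively closed and cover the ball. By Baire's theorem, one of them contains a smaller ball, on which we replace the map by its smooth piece. Attention preserves smoothness because $Z_p>0$. ∎

Fix $\kappa\ge1$. The *local data* at a regular point consist of:

- the coordinates of $x$;
- all queries, keys, values and reciprocals $1/Z_p$;
- all partial derivatives of orders $1,\dots,\kappa$ of the smooth replacements of the token maps, evaluated at their arguments.

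These are $O(Lnm^{\kappa+1})$ numbers, each locally a smooth function of $x$.

A *program* is a fixed sequence of steps of three kinds: rational affine combinations, multiplications of two scalars, and products of an attention matrix with a vector of $n$ scalars.

**Lemma 2.** *There is a program, depending only on $\kappa$ and the dimensions of the transformer, with the following properties.*

1. *Given the local data and attention matrices at a regular point, and directions $\delta_1,\dots,\delta_\kappa$, it returns $\partial_{\delta_1}\cdots\partial_{\delta_\kappa}$ of every output coordinate.*
2. *It uses $O(Lnm^{\kappa+1})$ multiplications and $O(Lm^{\kappa+1})$ matrix-vector products.*
3. *As polynomials in all of its inputs, its outputs are multilinear in $\delta_1,\dots,\delta_\kappa$.*

*Proof.* We run the network on $x+\sum_j\epsilon_j\delta_j$ in the algebra

$$\mathbb A=\mathbb R[\epsilon_1,\dots,\epsilon_\kappa]/(\epsilon_1^2,\dots,\epsilon_\kappa^2).$$

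Each quantity $y$ acquires an increment $\Delta y$ with no constant term, and any product of $\kappa+1$ increments vanishes. By the chain rule, the desired derivative is the coefficient of $\epsilon_1\cdots\epsilon_\kappa$ in the output. An operation in $\mathbb A$ costs $O(1)$ scalar operations.

For a token map $\varphi$, the output increment is

$$\sum_{1\le|\beta|\le\kappa}\partial^\beta\varphi(y)\,(\Delta y)^\beta/\beta!.$$

This takes $O(m^{\kappa+1})$ multiplications per token.

For a head of dimension $m_h$, the perturbed attention weight is

$$
\alpha_{pp'}\sum_{r=0}^{\kappa}\frac1{r!}\Big(\langle\Delta \mathbf q_p,\mathbf k_{p'}\rangle+\langle \mathbf q_p+\Delta \mathbf q_p,\Delta \mathbf k_{p'}\rangle\Big)^r .
$$

Expanding the powers writes this as $\alpha_{pp'}\sum_j a_j(p)b_j(p')$, with $O(m_h^\kappa)$ terms and $a_j(p),b_j(p')\in\mathbb A$. The perturbed numerator of the head is thus

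$$\sum_j a_j(p)\sum_{p'}\alpha_{pp'}\,b_j(p')(\mathbf z_{p'}+\Delta\mathbf z_{p'}).$$

Computing it for all $p$ takes $O(m_h^{\kappa+1})$ matrix-vector products and $O(nm_h^{\kappa+1})$ multiplications. The denominator is handled in the same way, and its reciprocal is $Z_p^{-1}\sum_{r=0}^\kappa(-Z_p^{-1}\Delta Z_p)^r$. Since $\sum_hm_h^{\kappa+1}\le m^{\kappa+1}$, the first two properties follow.

Finally, in every computed element the coefficient of $\prod_{j\in J}\epsilon_j$ is multilinear in $(\delta_j)_{j\in J}$ and does not involve the other directions. This holds initially and is preserved by every step. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Independent Weights.** Restrict to $V=e$. The weights are now indexed by $\tau\in[n]^e$:

$$w_\tau=\exp\sum_{e'\in G,\;e'\subseteq e}\;\prod_{a\in e'}u^a_{\tau_a}.$$

**Lemma 3.** *Outside a meager set of inputs, the $n^k$ numbers $w_\tau$ are algebraically independent over $\mathbb Q$.*

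*Proof.* First take the $u^a_p$ to be square roots of distinct primes. Each $\log w_\tau$ is then a sum of square roots of squarefree integers, and its term with $e'=e$ occurs for no other $\tau$. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch 1940), so the numbers $\log w_\tau$ are too.

The Lindemann–Weierstrass theorem states that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent (Baker 1975). Hence every nonzero rational polynomial in the $w_\tau$ is a nonzero analytic function on the whole input space. Its zero set is nowhere dense, and there are countably many such polynomials. ∎

**Lower Bound.** Let $X_\tau$ be the derivative of $f_i$ with respect to the $\kappa$ variables $v^a_{\tau_a}$, $a\in e\setminus\{1\}$. Here $i=\tau_1$ if $1\in e$, and $i=1$ otherwise. Then $X_\tau$ equals $w_\tau$ divided by one of at most $n$ normalizers. At the inputs given by Lemma 3, therefore,

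$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(X)\ge n^k-n. \tag{1}$$

By Lemma 2, the corresponding derivatives of a transformer at a regular point lie in the image of a fixed polynomial map over $\mathbb Q$ in

$$T_0=O(Lnm^{\kappa+1})+LHn^2$$

variables. Any $T_0+1$ coordinates of this map satisfy a nonzero rational polynomial relation. So every point in the *closure* of its image has transcendence degree at most $T_0$.

By Lemma 1 and Baire's theorem, some regular input satisfies (1). Thus $T_0\ge n^k-n$, which proves Theorem 1. ∎

**Passing to the Limit.** Choose $\gamma$ so that the hypothesis of Corollary 1 gives $T_0<n^k-n$. We give undefined operations the value zero. The architecture and the target are definable in the real exponential field, which is o-minimal (Wilkie 1996). We use four standard facts about this structure (van den Dries 1998):

- definable choice holds;
- every definable map is $C^\kappa$ on the cells of some cell decomposition;
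- definable functions of one variable have one-sided limits in $[-\infty,\infty]$;
- definable sets with empty interior are nowhere dense.

Suppose the infimum of the error is zero. Definable choice gives a definable family of transformers $g(\cdot,\varepsilon)$ within $\varepsilon$ of $f$. Take a $C^\kappa$ cell decomposition with $\varepsilon$ as the last coordinate. The lowest cell above an open cell has the form $0<\varepsilon<h(x)$ with $h$ continuous. So $g$ is $C^\kappa$ on the product of an open box with some interval $(0,\varepsilon_0)$.

Consider one coordinate of $g-f$ and one first partial derivative $\partial$. The definable set on which $\lim_{\varepsilon\to0}\partial(g-f)\ne0$ is the union of the countably many definable sets

$$\{x:\ \pm\,\partial(g-f)(x,\varepsilon)\ge1/j\ \text{ for all }\varepsilon<1/j\},\qquad j>1/\varepsilon_0.$$

None of these has interior, since integrating along a segment would contradict pointwise convergence of $g$ to $f$. By Baire's theorem the union has empty interior, so it is nowhere dense. Hence $\partial g\to\partial f$ pointwise on a smaller box. Repeating this argument finitely many times gives a box on which all derivatives up to order $\kappa$ converge.

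In that box, choose a point that satisfies (1) and is regular for every $g(\cdot,1/j)$. At this point $X$ lies in the closure of the image of the polynomial map. This contradicts $T_0<n^k-n$ and proves Corollary 1. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

The lower bound in Theorem 2 is Theorem 1 with $\kappa=k-1$. The upper bounds use two operations, both with all-ones masks.

- *Broadcast.* With zero queries, a head averages its values. A fixed token can thus send a vector to all tokens, by using $n$ times that vector as its value while the others use zero. Several tokens can send at once in disjoint coordinates.
- *Recovering a normalizer.* Add a value coordinate equal to $1$ at token $1$ and $0$ elsewhere. Its output is $\exp\langle\mathbf q_p,\mathbf k_1\rangle/Z_p$. If $\mathbf k_1$ has been broadcast, token $p$ can solve for $Z_p$.

**Construction Using Heads.** Fix $(\tau_3,\dots,\tau_k)$, and broadcast the inputs of these tokens and of token $1$. Apply a head with query $u^1_p\odot u^3_{\tau_3}\odot\cdots\odot u^k_{\tau_k}$, key $u^2_{p'}$ and value $v^2_{p'}$. After recovering the normalizer, each token knows the contribution of this tuple to its numerator and denominator, and adds it to running totals. Two layers of width $O(H)$ process $H$ tuples. The depth is $O(1+n^{k-2}/H)$.

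**Construction Using Width.** Split the tokens into $\lceil n/b\rceil$ blocks of size at most $b=\Theta(\min(m,n))$. A *task* is a $k$-tuple of blocks. In each round, every token takes at most one task.

Every token writes its input into a slot determined by its position in its block. With zero queries and a mask supported on one block, a token reads that entire block in one layer. After $k$ layers it holds all inputs of its task. Its token map then computes the task's contributions to the numerators and denominators of the tokens in the first block, and stores them in their slots.

In one more layer, token $i$ averages over the tokens whose task has $i$ in its first block. It rescales by their known number and adds its own slot to its totals. If there are no such tokens, it attends to itself and discards the result. There are $\big\lceil\lceil n/b\rceil^k/n\big\rceil$ rounds, so the depth is $O(1+n^{k-1}/m^k)$.

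Both constructions end with a division. Taking the better of the two proves Theorem 2. ∎

**Construction for Forests.** Root every component of $G$, using vertex $1$ as the root of its own component. For a vertex $a$ assigned to token $p$, let $W_a(p)$ be the total weight of all assignments to its strict descendants, counting only edges in its subtree. Let $\mu_a(p)$ be the weighted mean of the entrywise product of their values. At a leaf, $W_a=1$ and $\mu_a=\mathbf 1$.

For each child $b$ of $a$, apply a head with query $(u^a_p,1)$, key $(u^b_{p'},\log W_b(p'))$ and value $v^b_{p'}\odot\mu_b(p')$. Assignments to different subtrees factorize. So $W_a(p)$ is the product of the normalizers of these heads, and $\mu_a(p)$ is the entrywise product of their outputs.

For each root $b\ne1$, apply the same head with query $(0,1)$. The entrywise product of these outputs with $\mu_1(p)$ is $\mathrm{Att}_G(x)_p$. This uses $O(t)$ layers of width $O(td)$ and proves Proposition 1. ∎

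### A.4 Proof of Theorem 3

**Lower Bound Strategy.** We first prove that a certain multilinear form has no short decomposition, and then extract such a decomposition from a small transformer.

Call a multilinear form in four arguments *simple* if it is a product of four linear forms, one in each argument. Call it *split* if it is the product of two multilinear forms on complementary nonempty sets of arguments.

**Lemma 4.** *Let $F$ be an infinite field, and let $\lambda\in F^{n\times n}$ have at least $n^2/4$ nonzero entries. Suppose that*

$$\Theta(U,A,B,C)=\sum_{i,j,l}\lambda_{ij}U_{ij}A_{ij}B_{jl}C_{li}$$

*is a sum of at most $N$ simple forms and at most $S$ split forms, where $N\ge n^2$ and $S\ge n$. Then $NS\ge n^4/512$.*

*Proof.* We may assume $S\le n^2/16$. Let $D=\lfloor n^2/(16S)\rfloor$, so that $1\le D\le n$ and $D\ge n^2/(32S)$. Partition $[n]$ into nonempty sets $I_1,\dots,I_D$ of size at most $2n/D$.

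*Removing the split forms.* Suppose $S_0$ of the split forms have a factor depending on $U$ alone. For each $\nu\in[D]$, consider the matrices that are supported on $\operatorname{supp}\lambda\cap(I_\nu\times[n])$ and annihilated by these factors. At most $S_0$ of the allowed entries vanish identically on this subspace. Since $F$ is infinite, some member $U_\nu$ is nonzero in all the others. For $i\in I_\nu$, let $J_i$ be the support of row $i$ of $U_\nu$. Then

$$\sum_i|J_i|\ge n^2/4-DS_0. \tag{2}$$

Every other split form has a factor that is linear in one of $A,B,C$, or bilinear in $U$ and one of $A,B,C$. At most $D$ linear conditions on that argument make the form vanish for all $U\in\{U_1,\dots,U_D\}$. Imposing all these conditions gives subspaces $\mathcal A,\mathcal B,\mathcal C$ whose codimensions satisfy

$$c_A+c_B+c_C\le D(S-S_0). \tag{3}$$

*An upper bound on a codimension.* For $\mathbf B=(B_1,\dots,B_D)$, define the bilinear form

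$$\beta_{\mathbf B}(A,C)=\sum_\nu\Theta(U_\nu,A,B_\nu,C).$$

Let $\mathcal K$ consist of those $\mathbf B\in\mathcal B^D$ for which $\beta_{\mathbf B}$ vanishes on $\mathcal A\times\mathcal C$. For any $\mathbf B\in\mathcal B^D$, only the simple forms contribute to this restriction, so it lies in the span of $N$ fixed bilinear forms. As a subspace of $(F^{n\times n})^D$, therefore,

$$\operatorname{codim}\mathcal K\le N+Dc_B. \tag{4}$$

*A lower bound on the same codimension.* For $i\in I_\nu$, let $\pi_i(\mathbf B)$ be the submatrix of $B_\nu$ with rows $J_i$. The form $\beta_{\mathbf B}$ is a direct sum of $n$ blocks, where block $i$ pairs row $i$ of $A$ with column $i$ of $C$. Up to zero rows and nonzero row scalings, this block is $\pi_i(\mathbf B)$.

A bilinear form vanishing on $\mathcal A\times\mathcal C$ has rank at most $c_A+c_C$. Let $r_i$ be the largest rank in $\pi_i(\mathcal K)$. Since $F$ is infinite, one element of $\mathcal K$ attains all these ranks at once. Hence

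$$\sum_ir_i\le c_A+c_C. \tag{5}$$

Flanders (1962) proved that, over an infinite field, a linear space of matrices with at most $n$ rows and columns and rank at most $r$ has dimension at most $nr$. So $\dim\pi_i(\mathcal K)\le nr_i$.

Choose $i_\nu\in I_\nu$ to maximize the non-negative number $|J_i|-r_i$. The map $(\pi_{i_1},\dots,\pi_{i_D})$ sends $(F^{n\times n})^D$ onto a space of dimension $n\sum_\nu|J_{i_\nu}|$. Thus

$$\operatorname{codim}\mathcal K\ge n\sum_\nu\big(|J_{i_\nu}|-r_{i_\nu}\big)\ge\frac D2\sum_i\big(|J_i|-r_i\big).$$

Combining this with (2)–(5) gives

$$N\ge\frac D2\Big(\frac{n^2}4-2DS\Big)\ge\frac{Dn^2}{16}\ge\frac{n^4}{512S}.\qquad∎$$

The next lemma accounts for the transformer's matrix-vector products. Write $\mathfrak m$ for the ideal of series with zero constant term in $F[[s]]=F[[s_1,\dots,s_\rho]]$, where $F$ has characteristic zero.

**Lemma 5.** *Run a program with $a$ multiplications and $b$ matrix-vector products on scalar inputs in $F$ and matrices over $F[[s]]$. Every $F$-linear combination of its values is the sum of a constant, an $F$-linear combination of the matrix entries, and at most $a+nb$ products of two elements of $\mathfrak m$.*

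*Proof.* We eliminate the steps from last to first. Affine steps cost nothing. For a multiplication, use

$$yz=y(0)z+z(0)y-y(0)z(0)+(y-y(0))(z-z(0)).$$

For a matrix-vector product $\alpha z$, let $\omega\in F^n$ be the coefficients of its entries in the current linear combination. Then

$$
\omega^\top\alpha z=\omega^\top\big(\alpha(0)z+\alpha z(0)-\alpha(0)z(0)\big)+\sum_{p=1}^n\big[\omega^\top(\alpha-\alpha(0))\big]_p\,\big(z_p-z_p(0)\big).
$$

These substitutions introduce one product and $n$ products, respectively. All remaining terms are constant, or linear in earlier values and matrix entries. ∎

**The Derivative Matrix.** Let the cycle be $a_1,\dots,a_c$, where $c\ge3$, and where $a_1=1$ if $1\in V$. Restrict to $V$, and also set $v^a_p=1$ for $a\notin\{a_1,a_2\}$. With $a_{c+1}=a_1$, define $n\times n$ matrices

$$E^{(r)}_{ij}=\exp\big(u^{a_r}_iu^{a_{r+1}}_j\big),\qquad r\in[c].$$

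Let $X_{ij}=\partial f_i/\partial v^{a_2}_j$ if $\kappa=1$, and $X_{ij}=\partial^2f_1/\partial v^{a_1}_i\partial v^{a_2}_j$ if $\kappa=2$. In both cases,

$$X_{ij}=\zeta_i\,E^{(1)}_{ij}\big(E^{(2)}\cdots E^{(c)}\big)_{ji}. \tag{6}$$

Here $1/\zeta_i$ is the $i$-th diagonal entry of $E^{(1)}\cdots E^{(c)}$ if $\kappa=1$, and its trace if $\kappa=2$.

Fix a regular point $x_0$. Near $x_0$, the program of Lemma 2 also computes $X_{ij}$. From now on, we replace every smooth function by its Taylor series at $x_0$. This preserves sums, products and exponentials. Let $F$ be the fraction field of $\mathbb R[[x-x_0]]$, and let $K\subseteq F$ be generated over $\mathbb R$ by the local data and the $\zeta_i$.

Choose an integer $T\ge n$ with $T=O(Lnm^{\kappa+1})$ that bounds both $\operatorname{trdeg}_{\mathbb R}K$ and the quantity $a+nb$ for the program.

**Few Relations Between the Exponentials.** Take the $LHn^2$ logits $\langle\mathbf q^h_p,\mathbf k^h_{p'}\rangle$ of the transformer and the $cn^2$ logits $u^{a_r}_iu^{a_{r+1}}_j$ of the target, and remove their constant terms. They generate a finitely generated additive subgroup of $K$. This group is free. Let $b_1,\dots,b_\rho$ be a basis, and put $\eta_j=\exp b_j$.

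> **Theorem (Ax 1971).** If $b_1,\dots,b_\rho$ are complex formal power series in finitely many variables, with zero constant terms and linearly independent over $\mathbb Q$, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(b_1,\dots,b_\rho,\exp b_1,\dots,\exp b_\rho)$ is at least $\rho$ plus the rank of their Jacobian.

Since all $b_j$ lie in $K$, we get $\operatorname{trdeg}_{\mathbb R}K(\eta)\ge\rho$, and hence $\operatorname{trdeg}_KK(\eta)\ge\rho-T$.

Let $\mathcal R=K[Y_1^{\pm1},\dots,Y_\rho^{\pm1}]$, and let $\mathfrak p$ be the kernel of the evaluation $Y\mapsto\eta$. The prime ideal $\mathfrak p$ has height $\rho-\operatorname{trdeg}_KK(\eta)\le T$. A localization of a polynomial ring over a field at a prime is regular, so its maximal ideal is generated by as many elements as that height (Matsumura 1986). We can therefore write $\mathfrak p\mathcal R_{\mathfrak p}=(\phi_1,\dots,\phi_T)$.

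Every entry of an attention matrix or of an $E^{(r)}$ is a real constant times a Laurent monomial in $\eta$, whose exponents express its logit in the basis $b$. Lift the entry to the same multiple of that monomial in $Y$. Let $P_{ij}\in\mathcal R$ be the program's output for $X_{ij}$ on the lifted attention matrices. Let $Q_{ij}\in\mathcal R$ be the right side of (6) on the lifted matrices $E^{(r)}$. Both evaluate to $X_{ij}$, so $P_{ij}-Q_{ij}\in\mathfrak p$.

Define a $K$-algebra homomorphism

$$\theta:\mathcal R\to F[[s_1,\dots,s_\rho]],\qquad Y_j\mapsto\eta_j\exp(s_j).$$

The constant term of $\theta(P)$ is $P(\eta)$. Thus $\theta$ sends elements outside $\mathfrak p$ to units, extends to $\mathcal R_{\mathfrak p}$, and sends each $\phi_l$ into $\mathfrak m$. For some series $g_{ijl}$, we have

$$\theta(P_{ij})-\theta(Q_{ij})=\sum_{l=1}^Tg_{ijl}\,\theta(\phi_l). \tag{7}$$

**A Dense Combination of Low Rank.** Let $R=\lceil2T/n\rceil$. If $R>n/2$, then $Lm^{\kappa+1}=\Omega(n)$ and the theorem holds. So assume $R\le n/2$. Consider the matrices

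$$\lambda_{ij}=\sum_{r=0}^{R-1}i^r\mu_{rj},\qquad\mu\in F^{R\times n},$$

subject to the $T$ linear conditions $\sum_{i,j}\lambda_{ij}g_{ijl}(0)=0$.

The solutions $\mu$ form a space of dimension at least $Rn/2$. At least $n/2$ columns are therefore not identically zero on it, and some solution is nonzero in all of them. Each such column gives a nonzero polynomial in $i$ of degree less than $R$. For this solution, $\lambda$ has at least $n^2/4$ nonzero entries.

By the conditions on $\lambda$, summing (7) against $\lambda$ gives a sum of $T$ products of two elements of $\mathfrak m$.

By the multilinearity in Lemma 2, the sum $\sum_{i,j}\lambda_{ij}\theta(P_{ij})$ is a linear combination of the outputs of $R$ runs of the program. Run $r$ uses the direction $(\mu_{rj})_j$ in the variables $v^{a_2}$. The vector $(i^r)_i$ supplies the output coefficients if $\kappa=1$, and the direction in $v^{a_1}$ if $\kappa=2$. All runs use the same matrices, and each matrix entry is an element of $F$ times the exponential of a linear form in $s$.

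Lemma 5 now gives

$$\sum_{i,j}\lambda_{ij}\theta(Q_{ij})=\gamma_0+\sum_{e=1}^{LHn^2}\gamma_e\exp\ell_e(s)+\sum_{l=1}^{(R+1)T}h_lh_l', \tag{8}$$

where $\gamma_e\in F$, the $\ell_e$ are linear forms, and $h_l,h'_l\in\mathfrak m$.

**Extracting the Multilinear Form.** Under $\theta$, the lift of $E^{(r)}_{ij}$ becomes $E^{(r)}_{ij}\exp\ell^{(r)}_{ij}(s)$ for an integer linear form $\ell^{(r)}_{ij}$. The target logits are distinct quadratic monomials. These $cn^2$ forms are therefore linearly independent over $\mathbb Q$, and so over $F$.

We can thus substitute for $s$ a linear function of four matrices $U,A,B,C$ such that

$$\ell^{(1)}(s)=U+A,\qquad\ell^{(2)}(s)=B,\qquad\ell^{(c)}(s)=C,\qquad\ell^{(r)}(s)=0\ \text{ for }2<r<c.$$

Take the part of (8) that has degree one in each of $U,A,B,C$. On the right, each exponential gives a simple form. Each product $h_lh'_l$ gives at most $14$ split forms, one for each nonempty proper subset of the four arguments. On the left, we obtain

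$$\sum_{i,j,l}\big(\lambda_{ij}\zeta_iE^{(1)}_{ij}\big)\,U_{ij}A_{ij}B'_{jl}C'_{li},$$

where

$$B'=(E^{(2)}\odot B)\,E^{(3)}\cdots E^{(c-1)},\qquad C'=E^{(c)}\odot C.$$

For $c=3$, the product $E^{(3)}\cdots E^{(c-1)}$ is the identity.

All entries of the $E^{(r)}$ are nonzero. Moreover, a matrix $(\exp(u_iu'_j))_{ij}$ is nonsingular when the real numbers $u_i$ are distinct and the $u'_j$ are distinct (Karlin 1968). So $\det E^{(r)}$ is a nonzero analytic function, and its Taylor series is nonzero in $F$. The substitutions $B\mapsto B'$ and $C\mapsto C'$ are therefore invertible, and they preserve simple and split forms.

Lemma 4 applies with $N=LHn^2$ and

$$S=14(R+1)T=O(T^2/n)=O(L^2nm^{2\kappa+2}).$$

It gives $L^3Hm^{2\kappa+2}n^3=\Omega(n^4)$, which proves Theorem 3. ∎

### A.5 Proof of Corollary 2

Forests are covered by Proposition 1. If $G$ has an edge of size $k\ge3$, then Theorem 1 gives $Lm^{k+1}=\Omega(n^{k-1})$ or $LH=\Omega(n^{k-2})$. Since $H\le m$, either bound implies $Lm=\Omega(\sqrt n)$. Otherwise $G$ is a graph with a cycle. A shortest cycle is induced, so Theorem 3 gives $(Lm)^7\ge L^3Hm^6=\Omega(n)$. ∎
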